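# Hybrid iterative scheme with convergent selections for generalized equilibrium problems with lower semicontinuous mappings, variational inequalities and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution of the generalized equilibrium problem of Ceng, Ansari and Yao is a pair $(u,w)$ with $w\in T(u)$. We give a hybrid projection scheme for countably many such problems in a Hilbert space in which both components converge strongly. The multivalued mappings need only be lower semicontinuous with closed values, which may be nonconvex and unbounded. Under convexity and continuity conditions on the equilibrium functions, monotonicity is replaced by the existence of a common solution of Minty type.

The main tool is a characterization: a closed-valued mapping admits a rule that selects step by step, and converges along every convergent sequence, if and only if it contains a lower semicontinuous submapping. For Lipschitz mappings, changing one index in Nadler's rule is enough for our scheme, and the selections then make $O(\varepsilon^{-2})$ jumps larger than $\varepsilon$. For deterministic methods that evaluate a nonexpansive constraint in infinite dimensions, we show that this exponent is optimal, that Nadler's original rule does not guarantee convergence, and that upper semicontinuity cannot replace lower semicontinuity. Variational inequalities and fixed points of continuous pseudocontractions are treated as an application.

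**Keywords:** generalized equilibrium problem, shrinking projection method, lower semicontinuous multivalued mapping, selection, variational inequality, pseudocontraction

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_C$ is the metric projection, and $\to$ denotes norm convergence. A mapping $S:C\to C$, with fixed point set $F(S)$, is a *strict pseudocontraction* if for some $\kappa\in[0,1)$
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2\qquad\forall x,y\in C.$$
Such mappings are Lipschitz. The value $\kappa=0$ gives the *nonexpansive* mappings. The value $\kappa=1$ gives the *pseudocontractions*, for which $I-S$ is monotone.

For $A:C\to H$, let $VI(C,A)$ be the set of $u\in C$ with $\langle Au,v-u\rangle\ge0$ for all $v\in C$. We call $A$ *pseudomonotone* if $\langle Au,v-u\rangle\ge0$ implies $\langle Av,v-u\rangle\ge0$. Inverse strongly monotone mappings are continuous and pseudomonotone.

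Write $CL(H)$ for the nonempty closed subsets of $H$, $CB(H)$ for the bounded ones among them, and $\mathcal H$ for the Hausdorff distance. A multivalued mapping $T$ on $C$ is *lower semicontinuous* (l.s.c.) if $d(w,T(y))\to0$ whenever $y\to q$ and $w\in T(q)$. This is much weaker than $\mathcal H$-Lipschitz continuity.

Let $T:C\to CL(H)$ and $\Phi:H\times C\times C\to\mathbb R$, and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. Put
$$\psi(w,u,v)=\Phi(w,u,v)+\varphi(v)-\varphi(u).$$
The *generalized equilibrium problem* of Ceng, Ansari and Yao [1] asks for
$$u\in C\ \text{ and }\ w\in T(u)\quad\text{with}\quad\psi(w,u,v)\ge0\quad\forall v\in C.\tag{1.1}$$
We call $(u,w)$ a *solution pair* and $u$ a *solution*. In [1], $\Phi$ is *equilibrium-like*, meaning $\Phi(w,u,v)=-\Phi(w,v,u)$, and satisfies:

- (H1) $\Phi$ is upper semicontinuous in $(w,u)$;
- (H2) $\Phi$ is concave in $u$;
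- (H3) $\Phi$ is convex in $v$.

For $r>0$ there is then a unique $u=R_r(w,x)\in C$ such that
$$\psi(w,u,v)+\tfrac1r\langle u-x,v-u\rangle\ge0\qquad\forall v\in C\tag{1.2}$$
(see Lemma 2.2). The methods recalled below choose $w_n\in T(x_n)$ by Nadler's rule [2]:
$$\|w_{n+1}-w_n\|\le\left(1+\tfrac1n\right)\mathcal H(T(x_{n+1}),T(x_n)).\tag{1.3}$$
Their hypotheses include, for the step sizes $r$ in use,
$$\Phi(w,u,u')+\Phi(w',u',u)\le-\lambda\|u-u'\|^2\tag{1.4}$$
whenever $y,y'\in C$, $w\in T(y)$, $w'\in T(y')$, $u=R_r(w,y)$ and $u'=R_r(w',y')$. They also impose (1.4) for two different step sizes. We omit the conditions on the control parameters.

**Theorem 1.1** (See [1]). *Let $C$ be bounded, let $T:C\to CB(H)$ be $\mathcal H$-Lipschitz, and let $\Phi$ be equilibrium-like with (H1)–(H3) and with (1.4) for some $\lambda>0$. Suppose that a solution of (1.1) is fixed by a nonexpansive $S:C\to C$. Then a viscosity iteration using (1.3) gives $(x_n,w_n)\to(\hat x,\hat w)$, a solution pair with $\hat x\in F(S)$.*

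In 2012, Kangtunyakarn combined this framework with the shrinking projection method of Takahashi, Takeuchi and Kubota [4].

**Theorem 1.2** (See [3, Theorem 3.1]). *Let $C$ be bounded. Consider two problems (1.1) with $\mathcal H$-Lipschitz mappings into $CB(H)$ and equilibrium-like functions satisfying (H1)–(H3) and (1.4), two inverse strongly monotone variational inequalities, and finitely many strict pseudocontractions. If the set $\mathbb F$ of common solutions and fixed points is nonempty, then a hybrid iteration using (1.3) gives $x_n\to P_{\mathbb F}x_1$.*

Condition (1.4) is restrictive. Adding the inequalities (1.2) for $u$ and $u'$, each tested at the other point, gives for $\lambda\ge0$
$$(1+r\lambda)\|u-u'\|\le\|y-y'\|.\tag{1.5}$$
So when $\lambda>0$ the resolvent is a strict contraction and (1.1) has at most one solution.

The proof in [3] uses only $\lambda\ge0$. It claims that $\{w_n\}$ is Cauchy, through a geometric bound on $\|x_{n+1}-x_n\|$ (formula (3.34) there). That bound does not follow from $\|x_{n+1}-x_n\|\to0$, and we show in Remark 3.6 that for $\lambda=0$ the sequence $\{w_n\}$ can diverge.

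Later work has weakened other assumptions. Uba [5] treats countably many monotone problems through their resolvents. Monotonicity has been replaced by the existence of a Minty solution in several settings: by Ye and He [6] for single-valued operators on $\mathbb R^n$, by Burachik and Díaz Millán [7] for inner and outer semicontinuous multivalued operators on $\mathbb R^n$, and by Deng, Hu and Fang [8] for a bifunction on a Hilbert space. These convergence theorems concern $\{x_n\}$. Alotaibi, Combettes and Shahzad [9] obtain strong convergence of primal–dual pairs for maximal monotone operators, whose values are convex.

For convex values, a convergent $\{w_n\}$ can be obtained from Michael's continuous selection theorem [10]. For nonconvex values, even a continuous compact-valued mapping may have no continuous selection [11, Chapter 1]. We therefore let the selection depend on the past.

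A *selection rule* for $T$ assigns to each finite sequence $(x_1,\dots,x_n)$ in $C$ a point $w_n\in T(x_n)$. The rule is *convergent* if, whenever $x_n\to q$, the sequence $\{w_n\}$ converges to a point of $T(q)$.

We consider problems $(T_j,\Phi_j,\varphi_j)$ indexed by a finite or countable set $J$, with each $\varphi_j$ convex and lower semicontinuous. Each problem is of one of two types, and has an associated *Minty set* $M_j$.

**Type I.** $\Phi_j$ is uniformly continuous on bounded sets, $\Phi_j(w,u,u)=0$, and $\Phi_j(w,u,\cdot)$ is convex. It need not be equilibrium-like. Put
$$Q^j_r(w,x)=\operatorname*{argmin}_{v\in C}\Big\{\psi_j(w,x,v)+\tfrac1{2r}\|v-x\|^2\Big\},$$
$$M_j=\{p\in C:\ \psi_j(w,y,p)\le0\ \ \forall y\in C,\ w\in T_j(y)\}.$$

**Type II.** $\Phi_j$ is equilibrium-like and satisfies (H1)–(H3), and a number $s_j>0$ is fixed. Put
$$M_j=\{p\in C:\ \|R^j_{s_j}(w,y)-p\|\le\|y-p\|\ \ \forall y\in C,\ w\in T_j(y)\}.$$

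Let $\mathbb F$ be the set of common solutions, and let $\mathbb M=\bigcap_jM_j$.

**Algorithm 1.3.** *Let $J_1\subset J_2\subset\cdots$ be finite sets with union $J$. Let $D=\{2^{-k}:k\ge1\}$, and let $(r_n,t_n)$ take every value in $D\times D$ infinitely often. Start from $x_1\in C=C_1$. At step $n$, let $w_n^j\in T_j(x_n)$ be given by a selection rule for $T_j$. For $j\in J_n$ of type I, set*
$$\begin{cases}u_n^j=Q^j_{r_n}(w_n^j,x_n),\qquad v_n^j=Q^j_1(w_n^j,x_n),\qquad y_n^j=(1-t_n)u_n^j+t_nv_n^j,\\[2pt] \omega_n^j\in T_j(y_n^j),\qquad\|\omega_n^j-w_n^j\|\le d(w_n^j,T_j(y_n^j))+\frac1n,\\[2pt] K_n^j=\{z\in C:\psi_j(\omega_n^j,y_n^j,z)\le0\}.\end{cases}$$
*For $j\in J_n$ of type II, set*
$$u_n^j=R^j_{s_j}(w_n^j,x_n),\qquad K_n^j=\{z\in C:\|u_n^j-z\|\le\|x_n-z\|\}.$$
*Put $C_{n+1}=C_n\cap\bigcap_{j\in J_n}K_n^j$. Stop if this set is empty. Otherwise let $x_{n+1}=P_{C_{n+1}}x_1$.*

We prove that every l.s.c. mapping with closed values has a convergent selection rule. With such rules, Algorithm 1.3 converges strongly to solution pairs whenever $\mathbb M\ne\emptyset$ (Theorem 3.1). Theorem 3.3 gives an explicit rule with a quantitative bound for Hölder mappings, and Theorem 3.5 gives limits that apply to all deterministic methods. Section 4 recovers the conclusion of Theorem 1.2 under weaker hypotheses and adds convergence of the selections.

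## 2 Preliminaries

The first lemma is the standard mechanism behind shrinking projections; see [4, 12].

**Lemma 2.1.** *Let $C_1\supset C_2\supset\cdots$ be nonempty, closed and convex, with $x_1\in C_1$. Put $x_n=P_{C_n}x_1$ and $\tau_n=\|x_n-x_1\|^2$. Then*
$$\|x_m-x_n\|^2\le\tau_m-\tau_n\qquad(m\ge n).\tag{2.1}$$
*If $C_\infty=\bigcap_nC_n$ is nonempty, then $x_n\to P_{C_\infty}x_1$. Otherwise $\|x_n\|\to\infty$.*

*Proof.* Since $x_m\in C_n$, we have $\langle x_n-x_1,x_m-x_n\rangle\ge0$, which is (2.1). So $\{\tau_n\}$ is nondecreasing. If it is bounded, then $\{x_n\}$ is Cauchy and its limit lies in every $C_n$. Also $\tau_n\le\|p-x_1\|^2$ for every $p\in C_\infty$. Both assertions follow. ∎

**Lemma 2.2** (See [13, 14]). *Let $G:C\times C\to\mathbb R$ satisfy $G(u,u)=0$ and $G(u,v)+G(v,u)\le0$. Suppose that $G$ is upper semicontinuous in $u$, and convex and lower semicontinuous in $v$. Then for $x\in H$ and $r>0$ there is exactly one $u\in C$ with $G(u,v)+\frac1r\langle u-x,v-u\rangle\ge0$ for all $v\in C$.*

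For a problem of type II this applies to $G=\psi(w,\cdot,\cdot)$. Lower semicontinuity in $v$ follows from (H1) and skew-symmetry.

**Lemma 2.3** (Kirszbraun–Valentine, see [15]). *A $\theta$-Lipschitz mapping from a subset of a Hilbert space into that space has a $\theta$-Lipschitz extension to the whole space.*

By composing with $P_C$, a $\theta$-Lipschitz mapping from a subset of $C$ into $C$ extends to a $\theta$-Lipschitz self-mapping of $C$.

**Lemma 2.4.** *Consider a problem of type I, and let $w\in H$ and $q\in C$.*

*(a) If $(w_n,x_n)\to(w,q)$ in $H\times C$ and $r>0$, then $Q_r(w_n,x_n)\to Q_r(w,q)$ and $\varphi(Q_r(w_n,x_n))\to\varphi(Q_r(w,q))$.*

*(b) As $r\downarrow0$, $Q_r(w,q)\to q$ and $\varphi(Q_r(w,q))\to\varphi(q)$.*

*Proof.* (a) Let $G_n(v)=\Phi(w_n,x_n,v)+\varphi(v)+\frac1{2r}\|v-x_n\|^2$, and define $G$ in the same way from $(w,q)$. These functions are lower semicontinuous and strongly convex on $C$. Their minimizers are $u_n=Q_r(w_n,x_n)$ and $u=Q_r(w,q)$. We have $G_n-G\to0$ uniformly on bounded sets, and
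$$G(v)\ge G(u)+\tfrac1{2r}\|v-u\|^2\qquad\forall v\in C.\tag{2.2}$$

Suppose $\|u_n-u\|\ge\rho>0$ along a subsequence. Let $v_n\in[u,u_n]$ be at distance $\rho$ from $u$. Convexity gives $G_n(v_n)\le G_n(u)$, so $G(v_n)\le G(u)+o(1)$, contrary to (2.2). Hence $u_n\to u$.

Now $G_n(u_n)\le G_n(u)$ and (2.2) give $G(u_n)\to G(u)$. Since $\Phi$ is continuous, $\varphi(u_n)\to\varphi(u)$.

(b) Put $f=\psi(w,q,\cdot)$ and $u_r=Q_r(w,q)$. Then $f(u_r)+\frac1{2r}\|u_r-q\|^2\le f(q)=0$. As $f$ has a continuous affine minorant, there are constants $\alpha,\beta\ge0$ with
$$\|u_r-q\|^2\le2r(\alpha+\beta\|u_r-q\|).$$
Thus $u_r\to q$. From $f(u_r)\le0$ and $\Phi(w,q,u_r)\to0$ we get $\limsup\varphi(u_r)\le\varphi(q)$. Lower semicontinuity of $\varphi$ finishes the proof. ∎

We now determine which mappings have convergent selection rules. The construction combines successive approximation, as in Michael's work [10], with a finite-injury argument of the kind used in computability theory. The converse adapts the locking-sequence argument of Blum and Blum [16].

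**Theorem 2.5.** *A mapping $T:C\to CL(H)$ has a convergent selection rule if and only if there is an l.s.c. mapping $T_0$ with $\emptyset\ne T_0(x)\subset T(x)$ for all $x\in C$.*

*Proof.* **Sufficiency.** The mapping $x\mapsto\overline{T_0(x)}$ is l.s.c. and is contained in $T$. So we may assume that $T$ itself is l.s.c.

A *$k$-cell* is a triple $(a,\delta,c)\in C\times(0,1]\times H$ such that
$$d(c,T(y))<2^{-k}\quad\text{for all }y\in C\text{ with }\|y-a\|\le\delta.$$
The cell *covers* these points $y$, and $\delta$ is its radius. By lower semicontinuity, if $c\in T(a)$ then $(a,\delta,c)$ is a $k$-cell for all small $\delta$.

After step $n$ the rule stores $\Gamma_1,\dots,\Gamma_n$. Each $\Gamma_k=(a_k,\delta_k,c_k)$ is a $k$-cell covering $x_n$, and
$$\|c_k-c_{k-1}\|<2^{1-k}\qquad(k\ge2).\tag{2.3}$$

On receiving $x_n$, find the least $l$ such that $\Gamma_l$ is undefined or does not cover $x_n$. Keep $\Gamma_1,\dots,\Gamma_{l-1}$. For $k=l,\dots,n$ in turn, consider the $k$-cells $(x_n,\delta,c_k)$ that satisfy (2.3), with no restriction on $c_1$. Let the new $\Gamma_k$ be one whose radius exceeds half the supremum of their radii. Such cells exist, because $\Gamma_{k-1}$ covers $x_n$ and so some $c_k\in T(x_n)$ satisfies (2.3). Finally, choose $w_n\in T(x_n)$ with $\|w_n-c_n\|<2^{-n}$.

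Let $x_n\to q$. We show by induction on $k$ that $\Gamma_k$ is replaced only finitely often. Suppose that $\Gamma_1,\dots,\Gamma_{k-1}$ are no longer replaced. Then $\Gamma_{k-1}$ covers all later $x_n$, and hence covers $q$. So there is $c^*\in T(q)$ with $\|c^*-c_{k-1}\|<2^{1-k}$; for $k=1$ take any $c^*\in T(q)$. Choose $\delta^*$ so that $(q,\delta^*,c^*)$ is a $k$-cell.

From some time on, $\|x_n-q\|\le\delta^*/8$. If $\Gamma_k$ is replaced at such a time $n$, then $(x_n,\delta^*/2,c^*)$ is a candidate, so the new radius exceeds $\delta^*/4$. The new cell therefore covers every $x_m$ with $m\ge n$ and is never replaced. This completes the induction.

Let $\bar c_k$ be the final value of $c_k$. By (2.3), $\bar c_k$ converges to some $w$. The final $\Gamma_k$ covers $q$, so $d(\bar c_k,T(q))<2^{-k}$, and $w\in T(q)$ because $T(q)$ is closed. For fixed $k$ and all large $n$, (2.3) gives $\|w_n-\bar c_k\|<2^{1-k}$. Hence $w_n\to w$.

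**Necessity.** Fix a convergent rule. For a nonempty finite sequence $\sigma$, let $w(\sigma)$ be the point assigned to it. For a nonempty relatively open $U\subset C$, put
$$W(\sigma,U)=\overline{\{w(\sigma\sigma'):\ \sigma'\text{ is a nonempty finite sequence in }U\}},$$
where $\sigma\sigma'$ denotes concatenation.

*Claim.* Given $\sigma$, $U$, $q\in U$ and $\varepsilon>0$, there are a finite, possibly empty, sequence $\sigma'$ in $U$ and a relatively open $V$ with $q\in V\subset U$ such that $\operatorname{diam}W(\sigma\sigma',V)\le\varepsilon$.

Suppose not. Then, for any such $V$, each such $\sigma\sigma'$ can be extended inside $V$ so that the selected point moves by more than $\varepsilon/2$. Do this successively with $V=\{y\in U:\|y-q\|<1/i\}$ for $i=1,2,\dots$. The resulting sequence converges to $q$, but its selections are not Cauchy. This contradiction proves the claim.

Let $T_0(q)$ consist of the points $w$ that belong, for every $\varepsilon>0$, to some $W(\sigma,U)$ with $q\in U$ and diameter at most $\varepsilon$. In the claim we have $W(\sigma\sigma',V)\subset W(\sigma,U)$. Repeated use of the claim and Cantor's intersection theorem therefore give
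$$T_0(y)\cap W(\sigma,U)\ne\emptyset\qquad\text{for all }\sigma,\ U\text{ and }y\in U.\tag{2.4}$$
In particular, $T_0$ has nonempty values.

Let $w\in T_0(q)$ and $\varepsilon>0$, and take $W(\sigma,U)$ as in the definition of $T_0(q)$. By (2.4), $d(w,T_0(y))\le\varepsilon$ for all $y\in U$, so $T_0$ is l.s.c. Also $w(\sigma q)\in T(q)\cap W(\sigma,U)$, so $d(w,T(q))\le\varepsilon$. Since $\varepsilon$ is arbitrary, $w\in T(q)$. ∎

**Remark 2.6.** The rule above uses information about $T$ near $x_n$. If $T$ is $\mathcal H$-continuous, the sets $T(x_1),\dots,T(x_n)$ suffice. Take as $k$-cells the pairs $(a,c)$ with $c\in T(a)$, and let such a cell cover $y$ when $\mathcal H(T(a),T(y))\le2^{-k-1}$. The covered set is closed, and $d(c,T(y))<2^{-k}$ on it. Along a convergent sequence, any $k$-cell created late enough covers all later terms. So the same proof applies, with no radius to choose.

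## 3 Main results

We first prove strong convergence of Algorithm 1.3, and then examine how far the result can be improved.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $(T_j,\Phi_j,\varphi_j)_{j\in J}$ be finitely or countably many problems of type I or II, with each $T_j:C\to CL(H)$ lower semicontinuous. Run Algorithm 1.3 with a convergent selection rule for each $T_j$; such rules exist by Theorem 2.5. Then exactly one of the following holds.*

*(a) The algorithm does not stop, $x_n\to q$, and $w_n^j\to w^j$ for every $j\in J$, where $(q,w^j)$ is a solution pair of the $j$th problem.*

*(b) The algorithm stops, or $\|x_n\|\to\infty$.*

*If $\mathbb M\ne\emptyset$, then (a) holds and $\|q-x_1\|\le d(x_1,\mathbb M)$. Moreover $\mathbb M\subset\mathbb F$, and if $\mathbb M=\mathbb F\ne\emptyset$ then $q=P_{\mathbb F}x_1$.*

*Proof.* Each $K_n^j$ is closed and convex and contains $M_j$. Hence each $C_n$ is closed and convex and contains $\mathbb M$.

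Suppose that (b) fails. By Lemma 2.1, $x_n\to q=P_{C_\infty}x_1$, and
$$q\in K_n^j\qquad\text{for all }n\text{ and }j\in J_n.\tag{3.1}$$
Fix $j$, omit it from the notation, and consider only those $n$ with $j\in J_n$. The selection rule gives $w_n\to w\in T(q)$. We must show that $\psi(w,q,\cdot)\ge0$ on $C$.

*Type II.* By (3.1), $\|u_n-q\|\le\|x_n-q\|\to0$. For $v\in C$, inequality (1.2), condition (H1) and the lower semicontinuity of $\varphi$ give
$$0\le\limsup_n\Big(\psi(w_n,u_n,v)+\tfrac1s\langle u_n-x_n,v-u_n\rangle\Big)\le\psi(w,q,v).$$

*Type I.* Put $v=Q_1(w,q)$. By Lemma 2.4(a), $v_n\to v$ and $\varphi(v_n)\to\varphi(v)$. We claim that
$$\psi(w,q,v)\ge0.\tag{3.2}$$
Suppose instead that $\psi(w,q,v)=-2c<0$. Since $\Phi$ is continuous and $\varphi$ is lower semicontinuous at $q$, there are $\delta>0$ and $n_0$ such that
$$\psi(\omega,y,v_n)\le-c\qquad\text{if }n\ge n_0,\ \|\omega-w\|<\delta,\ y\in C,\ \|y-q\|<\delta.\tag{3.3}$$
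Since $T$ is l.s.c. and $w\in T(q)$, there is $\delta'\in(0,\delta)$ such that
$$d(w,T(y))<\delta/2\qquad\text{if }y\in C,\ \|y-q\|<\delta'.\tag{3.4}$$
Fix $t\in D$ with $t\|v-q\|<\delta'/2$. Observe that
$$\psi(\omega,y,u)-\psi(\omega,y,q)=\Phi(\omega,y,u)-\Phi(\omega,y,q)+\varphi(u)-\varphi(q).$$
By uniform continuity of $\Phi$ on bounded sets, there is $\eta\in(0,\delta'/2)$ such that, for all $\omega,y$ as in (3.3) and all $u\in C$,
$$\|u-q\|<\eta,\ \ |\varphi(u)-\varphi(q)|<\eta\quad\Longrightarrow\quad\psi(\omega,y,u)\le\psi(\omega,y,q)+tc.\tag{3.5}$$
By Lemma 2.4(b), we can fix $r\in D$ such that $u=Q_r(w,q)$ satisfies the two strict inequalities in (3.5).

Now take $n$ large with $(r_n,t_n)=(r,t)$. By Lemma 2.4(a), $u_n$ satisfies the same two inequalities. Thus
$$\|y_n-q\|\le\|u_n-q\|+t\|v_n-q\|<\delta'.$$
By (3.4) and the choice of $\omega_n$,
$$\|\omega_n-w\|\le d(w,T(y_n))+2\|w_n-w\|+\tfrac1n<\delta.$$
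By (3.1), $\psi(\omega_n,y_n,q)\le0$, so (3.5) gives $\psi(\omega_n,y_n,u_n)\le tc$. Convexity and (3.3) now yield
$$0=\psi(\omega_n,y_n,y_n)\le(1-t)\psi(\omega_n,y_n,u_n)+t\,\psi(\omega_n,y_n,v_n)\le(1-t)tc-tc<0.$$
This contradiction proves (3.2).

The definition of $v$ gives $\psi(w,q,v)+\frac12\|v-q\|^2\le0$, so $v=q$ by (3.2). Hence, for $z\in C$ and $0<h<1$, comparison with $q+h(z-q)$ gives
$$0\le h\,\psi(w,q,z)+\tfrac{h^2}2\|z-q\|^2.$$
Dividing by $h$ and letting $h\downarrow0$, we obtain $\psi(w,q,z)\ge0$. This proves (a).

If $\mathbb M\neq\emptyset$, then the algorithm does not stop and $\mathbb M\subset C_\infty$. So (b) fails by Lemma 2.1, and $\|q-x_1\|\le d(x_1,\mathbb M)$. Applying this with $x_1=p\in\mathbb M$ gives $p=q\in\mathbb F$, so $\mathbb M\subset\mathbb F$. Finally, $\mathbb M$ is closed and convex, being an intersection of such sets. The last assertion follows. ∎

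**Remark 3.2.** The choice of $w_n$ matters even for the limit of $\{x_n\}$. Let $e_0,e_1,\dots$ be orthonormal, and take the type I problem
$$C=[0,1]e_0,\qquad T(x)=\{2^{-k}e_0+e_k:k\ge1\},\qquad\Phi(w,u,v)=\langle w,v-u\rangle,\qquad\varphi=0.$$
Here $T$ is constant with a closed bounded value, and $\mathbb F=\mathbb M=\{0\}$.

Start from $x_1=e_0$ and choose $w_n=2^{-n-1}e_0+e_{n+1}$. Then $x_{n+1}=y_n$ and $\|x_{n+1}-x_n\|\le2^{-n-1}$. So the limit has norm at least $1/2$ and is not a solution. Passing to convex values would change the problem: the closed convex hull of $T(x)$ contains $0$, which makes every point of $C$ a solution.

For Hölder mappings there is a simple rule, obtained by dyadic chaining in the manner of Kolmogorov. It is Nadler's rule with the preceding index replaced by a suitable earlier one.

A *dyadic interval* is a set $[i2^k,(i+1)2^k)$ with integers $i\ge0$ and $k\in\mathbb Z$. Recall that $\tau_n=\|x_n-x_1\|^2$ is nondecreasing, and let $n\ge2$.

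- If $\tau_n=\tau_{n-1}$, put $\pi(n)=n-1$.
- Otherwise, let $I_n$ be the smallest dyadic interval containing $\tau_{n-1}$ and $\tau_n$, and put $\pi(n)=\min\{m:\tau_m\in I_n\}$.

Take any $w_1\in T(x_1)$, and for $n\ge2$ choose
$$w_n\in T(x_n),\qquad\|w_n-w_{\pi(n)}\|\le2\,\mathcal H\big(T(x_n),T(x_{\pi(n)})\big).\tag{3.6}$$

For a sequence $\{w_n\}$, let $N_\varepsilon(\{w_n\})$ be its *number of $\varepsilon$-jumps*. This is the supremum of the $k$ for which there are indices $n_1<m_1\le n_2<m_2\le\dots\le n_k<m_k$ with $\|w_{m_i}-w_{n_i}\|>\varepsilon$ for all $i$.

**Theorem 3.3.** *Theorem 3.1 remains true if rule (3.6) is used for any of the mappings $T=T_j$ that satisfy*
$$\mathcal H(T(x),T(y))\le\mu\|x-y\|^\gamma\qquad\forall x,y\in C$$
*for some $\mu>0$ and $0<\gamma\le1$. In case (a), for every $\varepsilon>0$,*
$$N_\varepsilon(\{w_n\})\le2\|q-x_1\|^2\Big(\frac L\varepsilon\Big)^{2/\gamma},\qquad L=\frac{4\mu}{1-2^{-\gamma/2}}.\tag{3.7}$$
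*For $\gamma=1$ this is at most $392\,\mu^2\|q-x_1\|^2/\varepsilon^2$.*

*Proof.* The proof of Theorem 3.1 used the rule only to obtain $w_n\to w\in T(q)$ from $x_n\to q$. So assume $x_n\to q$.

Let $I$ be a dyadic interval, and let $f$ be the first index with $\tau_f\in I$. We claim that
$$\|w_n-w_f\|\le\tfrac L2|I|^{\gamma/2}\qquad\text{whenever }\tau_n\in I.\tag{3.8}$$
If $\tau_n=\tau_{n-1}$, then $x_n=x_{n-1}$ by (2.1), and $w_n=w_{n-1}$ by (3.6). So we may assume that $n>f$ and $\tau_{n-1}<\tau_n$.

Then $\tau_{n-1}\in I$, so $I_n\subset I$. The index $m=\pi(n)$ satisfies $f\le m<n$. By (2.1) and (3.6),
$$\|w_n-w_m\|\le2\mu(\tau_n-\tau_m)^{\gamma/2}\le2\mu|I_n|^{\gamma/2}.$$
If $m>f$, then $\tau_m\in I_n$ and $\tau_{m-1}\in I\setminus I_n$. Dyadic intervals that meet are nested, so $I_n\subsetneq I_m\subset I$.

Thus the chain $n,\pi(n),\pi(\pi(n)),\dots$ reaches $f$ through dyadic subintervals of $I$ of distinct lengths. Summing along the chain gives
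$$\|w_n-w_f\|\le2\mu\sum_{i\ge0}(2^{-i}|I|)^{\gamma/2}=\tfrac L2|I|^{\gamma/2},$$
which is (3.8).

Given $\varepsilon>0$, let $\ell$ be the largest number of the form $2^k$, $k\in\mathbb Z$, with $L\ell^{\gamma/2}\le\varepsilon$. By (3.8), every $\varepsilon$-jump strictly increases the nondecreasing integer sequence $\lfloor\tau_n/\ell\rfloor$. Hence $N_\varepsilon(\{w_n\})\le\|q-x_1\|^2/\ell$. Since $2\ell>(\varepsilon/L)^{2/\gamma}$, this gives (3.7). For $\gamma=1$ we have $L\le14\mu$.

In particular, $\{w_n\}$ is Cauchy. Its limit lies in $T(q)$, because $d(w_n,T(q))\le\mu\|x_n-q\|^\gamma$. ∎

For the rest of this section, $H$ is infinite-dimensional, $e_0$ is a unit vector, and $C$ is the closed unit ball of $H_0=e_0^\perp$. A *method* is a deterministic procedure that has access to a nonexpansive $S:C\to C$ only through its values at queried points. For every such $S$, it outputs each term of an infinite sequence after finitely many queries. All other data are known to it in full. Put
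$$a_k=\frac{c_0}{\sqrt k\,\log(k+1)},\qquad\rho_1=\tfrac12,\qquad\rho_{k+1}=\sqrt{\rho_k^2+a_k^2},$$
where $c_0>0$ is chosen so that $\sum_ka_k^2=3/4$. Then $\rho_k\uparrow1$. The next lemma uses a resisting oracle in the sense of Nemirovsky and Yudin [17].

**Lemma 3.4.** *Let $\beta_1,\beta_2,\dots$ be real numbers, and let a method output $(x_n,b_n)\in C\times\mathbb R$. Suppose that, for each $k$, $x_n\to p$ and $b_n\to\beta_k$ whenever $S$ is a strict contraction whose fixed point $p$ has norm $\rho_k$. Then there are a nonexpansive $S:C\to C$ and indices $n_1<n_2<\cdots$ such that the outputs for $S$ satisfy*
$$\|x_{n_{k+1}}-x_{n_k}\|\ge a_k-4\cdot2^{-k},\qquad|b_{n_k}-\beta_k|\le\tfrac12.$$

*Proof.* We answer the queries in stages. A *state* consists of the finitely many queries $y_i\in C$ made so far, their answers $z_i\in C$, and a point $p\in C$ different from all the $y_i$. Call the state *$\theta$-strict* if the finite mapping $y_i\mapsto z_i$, $p\mapsto p$ has Lipschitz constant less than $\theta$.

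Stage $k$ begins with a $1$-strict state whose point $p=p_k$ has norm $\rho_k$. Stage 1 begins with no queries. Choose $\theta<1$ such that the state is $\theta$-strict. A repeated query receives its old answer. A new query $y$ is handled in two steps.

1. If $y=p$, move $p$ slightly along the sphere of radius $\rho_k$ in $H_0$, to a point that has not been queried. Make the move so small that the state stays $\theta$-strict, and so that the $i$th move of this stage has length less than $2^{-k-i}$.
2. Use Lemma 2.3 to answer $y$ without increasing the Lipschitz constant.

The stage ends at its first output, of index $n_k$, with $\|x_{n_k}-p_k\|\le2\cdot2^{-k}$ and $|b_{n_k}-\beta_k|\le\frac12$.

Suppose that the stage never ends. Then the positions of $p$ converge to some $p'$ with $\|p'\|=\rho_k$ and $\|p'-p_k\|\le2^{-k}$. All the answers, together with $p'\mapsto p'$, satisfy the $\theta$-Lipschitz inequalities. By Lemma 2.3 they come from a strict contraction of $C$ with fixed point $p'$. Hence $x_n\to p'$ and $b_n\to\beta_k$, so the stage does end, a contradiction.

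At the end of the stage, choose a unit vector $e\in H_0$ orthogonal to the current $p$ and to all $y_i$ and $z_i$. Put $p_{k+1}=p+a_ke$. Then $\|p_{k+1}\|=\rho_{k+1}$, and
$$\|z_i-p_{k+1}\|^2=\|z_i-p\|^2+a_k^2<\|y_i-p\|^2+a_k^2=\|y_i-p_{k+1}\|^2.$$
So the new state is $1$-strict, and stage $k+1$ can begin.

By Lemma 2.3, the answers from all stages extend to a nonexpansive $S:C\to C$. The run just described is the run of the method on $S$. Finally $\|p_{k+1}-p_k\|\ge a_k-2^{-k}$, and the triangle inequality gives the stated bound. ∎

**Theorem 3.5.** *Let $H$ and $C$ be as above.*

*(a) Suppose that a method outputs $x_n\in C$ converging strongly to a fixed point of $S$, for every nonexpansive $S:C\to C$. Then there is such an $S$ for which*
$$\sum_n\|x_{n+1}-x_n\|=\infty\qquad\text{and}\qquad\limsup_{\varepsilon\downarrow0}\varepsilon^sN_\varepsilon(\{x_n\})=\infty\quad\text{for all }0<s<2.$$

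*(b) For this $S$ and the $\mathcal H$-Lipschitz mapping $T(x)=\{w\in H:\|w-x\|\le2\}$, there is a divergent sequence $w_n\in T(x_n)$ that obeys Nadler's rule (1.3).*

*(c) There is an upper semicontinuous $T$ on $C$ with compact convex values that has the following two properties. For $\Phi(w,u,v)=\langle w,v-u\rangle$ and $\varphi=0$, the solution set and the Minty sets of both types equal $C$. Yet no method outputs, for every nonexpansive $S:C\to C$, pairs $(x_n,w_n)\in C\times H$ converging to a solution pair $(q,w)$ with $q\in F(S)$.*

*Proof.* (a) Apply Lemma 3.4 with $b_n=\beta_k=0$. There is $k_0$ such that $\|x_{n_{k+1}}-x_{n_k}\|>a_k/2$ for $k\ge k_0$. Since $\sum a_k=\infty$, the first assertion follows. Since $\{a_k\}$ decreases, $N_{a_k/2}(\{x_n\})\ge k-k_0$. The second assertion follows because $ka_k^s\to\infty$ for $s<2$.

(b) We have $\mathcal H(T(x),T(y))=\|x-y\|$ and $[-1,1]e_0\subset T(x)$ for $x,y\in C$. Put $\ell_n=\sum_{i<n}\|x_{i+1}-x_i\|$ and $w_n=(\sin\ell_n)e_0$. Then (1.3) holds. As $\ell_n\to\infty$ and $\ell_{n+1}-\ell_n\to0$, both $e_0$ and $-e_0$ are cluster points of $\{w_n\}$.

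(c) Take a continuous $\Lambda:[0,1)\to[-1,1]$ with $\Lambda(\rho_k)=(-1)^k$. Set
$$T(x)=\{\Lambda(\|x\|)e_0\}\ \text{ if }\|x\|<1,\qquad T(x)=[-1,1]e_0\ \text{ if }\|x\|=1.$$
This mapping is upper semicontinuous with compact convex values. All its values are orthogonal to $C$, so the solution set and the Minty sets equal $C$.

Suppose that a method as in (c) exists. Then Lemma 3.4 applies with $b_n=\langle w_n,e_0\rangle$ and $\beta_k=(-1)^k$. It gives a nonexpansive $S$ for which $\{b_n\}$ diverges, a contradiction. ∎

**Remark 3.6.** For $T(x)=\{x\}$, $\Phi=0$ and $\varphi=0$, the only selection is $w_n=x_n$. So part (a) shows that, for $\gamma=1$, the exponent $2$ in (3.7) cannot be lowered by any method that selects $w_n\in T(x_n)$.

Part (b) applies to the algorithm of [3]. Take all the equilibrium functions, convex functions and inverse strongly monotone mappings there to be zero, and take a single nonexpansive mapping $S$. Then (1.4) holds with $\lambda=0$. With suitable constant parameters the algorithm is the shrinking projection method of [4], which converges for every $S$. Hence its selections can diverge. This example concerns $\lambda=0$ only, and it does not contradict the convergence of $\{x_n\}$ in Theorem 1.2.

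## 4 Application

We return to an arbitrary nonempty closed convex $C$ in a real Hilbert space, and to the three kinds of problems in Theorem 1.2.

For continuous $A:C\to H$, the variational inequality is the type I problem with $T(x)=\{Ax\}$, $\Phi(w,u,v)=\langle w,v-u\rangle$ and $\varphi=0$. Its step in Algorithm 1.3 is explicit:
$$\begin{cases}y_n=(1-t_n)P_C(x_n-r_nAx_n)+t_nP_C(x_n-Ax_n),\\[2pt] K_n=\{z\in C:\langle Ay_n,z-y_n\rangle\le0\}.\end{cases}\tag{4.1}$$

Call problem (1.1) *pseudomonotone* if, for all $u,v\in C$, $w\in T(u)$ and $w'\in T(v)$, the inequality $\psi(w,u,v)\ge0$ implies $\psi(w',v,u)\le0$.

**Theorem 4.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Consider at most countably many of each of the following:*

*(i) problems $(T_j,\Phi_j,\varphi_j)$ with $T_j:C\to CL(H)$ lower semicontinuous, each either pseudomonotone of type I, or of type II and satisfying (1.4) for $r=s_j$ and some $\lambda\ge0$;*

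*(ii) continuous pseudomonotone mappings $A_i:C\to H$;*

*(iii) continuous pseudocontractions $S_l:C\to C$.*

*Let $\mathbb F$ be the intersection of the solution sets in (i), the sets $VI(C,A_i)$ and the sets $F(S_l)$. Run Algorithm 1.3 on the whole family, using (4.1) for $A=A_i$ and $A=I-S_l$, and selection rules as in Theorem 3.1 or 3.3.*

*If $\mathbb F\ne\emptyset$, then $x_n\to P_{\mathbb F}x_1$, and each $\{w_n^j\}$ converges strongly to a point $w^j$ such that $(P_{\mathbb F}x_1,w^j)$ is a solution pair of the $j$th problem. If $\mathbb F=\emptyset$, then the algorithm stops or $\|x_n\|\to\infty$.*

*Proof.* Each $I-S_l$ is continuous and monotone. Testing its variational inequality at $v=S_lu$ shows that $VI(C,I-S_l)=F(S_l)$. So (ii) and (iii) are pseudomonotone problems of type I, and $\mathbb F$ is the common solution set of the whole family.

Let $(p,w)$ be a solution pair of one of the problems. If the problem is pseudomonotone of type I, then $\psi(w',y,p)\le0$ for all $y\in C$ and $w'\in T(y)$. If it is of type II, then $R_s(w,p)=p$, and (1.5) gives $\|R_s(w',y)-p\|\le\|y-p\|$ for all such $y$ and $w'$. In both cases $p$ lies in the Minty set of the problem.

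Thus $\mathbb F\subset\mathbb M$. Theorem 3.1 gives $\mathbb F=\mathbb M$, and Theorems 3.1 and 3.3 give the remaining assertions. ∎

The data of Theorem 1.2, with $\lambda\ge0$, satisfy the hypotheses of Theorem 4.1. For these data, rule (3.6) gives the same limit $P_{\mathbb F}x_1$, together with strong convergence of both sequences of selections and the bound (3.7).
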